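# A Polynomial-Space Approximation Scheme for Multiple-Environment MDPs with Parity Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiple-environment Markov decision process (MEMDP) is a finite family of MDPs with common states and actions, to be controlled by one strategy that is not told which member it faces. Its value $v$ is the supremum of the probabilities with which a parity objective can be guaranteed in all members. Deciding whether $v=1$ is known to be PSPACE-complete, but the published algorithms for approximating $v$ need exponential space when probabilities are written in binary, even at constant precision.

We compute $v$ up to an error of $\varepsilon\cdot\min(v,1-v)$ in space polynomial in the size of the MEMDP and in $1/\varepsilon$, for binary probabilities and any number of environments. The algorithm decides the value-1 problem as a special case. We conclude that the gap problem is PSPACE-complete when $\varepsilon\in(0,1)$ is fixed or written in unary.

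## 1 Introduction

A Markov decision process (MDP) describes a controller whose actions have random effects with known probabilities [1]. Often the probabilities are only known to follow one of several scenarios. In a *multiple-environment MDP* (MEMDP), introduced by Raskin and Sankur [13], each scenario is an MDP, called an environment. The controller sees the current state but not the environment, which stays fixed during the run.

The *value* of an MEMDP is the supremum, over all strategies, of the probability of winning in the worst environment. The *limit-sure problem* asks whether the value is 1. The *gap problem* asks to compare the value with a threshold, up to an additive error $\varepsilon$. We also consider the *risk*, which is one minus the value. A relative approximation of the risk answers both problems. It also separates a failure probability of $10^{-6}$ from one of $10^{-12}$ without requiring a small $\varepsilon$.

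A variant of the card games of [3] shows the difficulty. A deck contains $2^m+1$ red and black cards, and one colour has one card more than the other. The player draws with replacement and must name the majority colour. This game is described with $O(m)$ bits, yet on the order of $4^m$ draws are needed to be right with probability $2/3$. An algorithm that unfolds the draws one by one therefore has exponential recursion depth. Here the draws can be processed in large batches. In a general MEMDP, however, the outcome of a draw also moves the state, and the controller may react to every outcome.

For two environments, limit-sure winning is decidable in polynomial time and the gap problem is NP-hard [13]. For an arbitrary number of environments, the existence of a strategy that wins with probability 1 is PSPACE-complete [14, 15]. Chatterjee, Doyen, Raskin and Sankur [3] proved that the limit-sure problem for parity objectives is PSPACE-complete, and solved the gap problem in double exponential space. Bordais and Raskin [2] improved the latter bound to exponential space, and to polynomial space when the *probabilities* are written in unary. With binary probabilities, their recursion depth is exponential even for constant $\varepsilon$, for the reason seen in the example. Reachability values can also be approximated in posterior-deterministic partially observable MDPs [8], but not in general ones [11].

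Our main result concerns parity objectives, binary probabilities and any number of environments. We compute a number $x$ with
$$|x-v|\le\varepsilon\cdot\min(v,1-v),$$
where $v$ is the value, in space polynomial in the size of the MEMDP and in $1/\varepsilon$ (Theorem 13). This strengthens both space bounds of [3]:

* Polynomial space suffices not only to decide whether the risk is zero, but to compute it within a factor $1+\varepsilon$, for fixed or unary $\varepsilon$.
* For fixed or unary $\varepsilon$, the gap problem drops from exponential space [2] to PSPACE. We prove a matching lower bound for every fixed $\varepsilon\in(0,1)$ (Theorem 15).

The refined bound of Theorem 12 also contains both upper bounds of [2]. When the precision and the probabilities are both binary, our bound is still exponential space. We make no claim of polynomial time for a fixed number of environments.

The algorithm cuts runs into *epochs* with a random clock whose rate is the information carried by the current action. We allow only memoryless strategies within an epoch, and show that polynomially many epochs suffice. The main difficulty is that this restriction causes an error in every epoch, and shortening the epochs also makes them more numerous. We bound the sum of the errors by a small multiple of the variation of a value function along the run. We then bound this variation in terms of the probability of losing, with a factor that does not depend on the number of epochs.

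Several ingredients come from earlier work. Smoothing the value of piecewise constant controls in order to compare it with arbitrary controls is Krylov's method for diffusions [10]; see also [9]. We smooth with Laplace noise, for the property that is used in differential privacy [7]. The passage through priors and the removal of the least likely environment follow [2]. Our action $\mathsf{stop}$ adapts the treatment of non-distinguishing end-components in [3, 13].

## 2 Definitions

### 2.1 Markov Decision Processes

An MDP has a finite set $Q$ of states, a finite nonempty set $A_s$ of actions for each state $s$, and a distribution $\delta(s,a,\cdot)$ on $Q$ for each *pair* $(s,a)$ with $a\in A_s$. A triple $t=(s,a,s')$ is a *transition*. A *run* is a sequence $s_0a_0s_1\cdots$ with $a_i\in A_{s_i}$, and a *history* $\rho$ is a finite prefix ending in a state $\mathsf{last}(\rho)$. A *strategy* maps histories to distributions on the available actions. It is *pure memoryless* if it always picks a single action, determined by the last state.

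A *parity objective* $\varphi$ assigns an integer priority to each state. A run wins if the least priority seen infinitely often is even.

**End-components.** An *end-component* is a nonempty set of pairs whose successors stay among its states and whose graph is strongly connected. It is *even* if its least priority is even. We use the following standard facts [1, 4, 6].

* Under every strategy, the pairs played infinitely often almost surely form an end-component.
* From an even end-component, one can win almost surely using only its pairs.
* Parity objectives have pure memoryless optimal strategies, and their values are rationals computable in polynomial time.

We also use an elementary observation. Give the transitions nonnegative weights that sum to at most 1 for each pair. Weigh a history by the product of its transition weights and of its action probabilities under some strategy. Then every prefix-free set of histories from a given state has total weight at most 1.

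### 2.2 Multiple-Environment MDPs

An MEMDP $M$ consists of MDPs $M[e]$, for $e\in E$, with common states and actions and with transition functions $\delta_e$. Let $n=|Q|$ and $k=|E|$, and let $|M|$ be the size of the input, with rational probabilities in binary. Let $\nu$ be the least positive transition probability. Let $\gamma$ be the least positive difference $|\delta_e(t)-\delta_f(t)|$, or 1 if there is none. Both $\log(1/\nu)$ and $\log(1/\gamma)$ are $O(|M|)$.

Write $\mathbb P^\sigma_q(M[e],\cdot)$ for the measure on runs from $q$ under $\sigma$, and define
$$\mathsf{Val}_q=\sup_\sigma\min_{e\in E}\mathbb P^\sigma_q(M[e],\varphi),\qquad \mathsf{Risk}_q=1-\mathsf{Val}_q .$$

**Weights and losses.** Operations on vectors are coordinatewise. For $w\in\mathbb R_{\ge0}^E$ let $|w|=\sum_e w_e$, and let $w^{-e}$ be $w$ with coordinate $e$ set to zero. A *prior* is such a vector with $|w|=1$. We write $\delta(t)=(\delta_e(t))_e$, and $\delta(\rho)$ for the product of these vectors along $\rho$. Define
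$$L_q(w)=\inf_\sigma\sum_e w_e\,\mathbb P^\sigma_q(M[e],\neg\varphi).$$

A *loss function* is the infimum of a nonempty set of linear forms with coefficients in $[0,1]$. Each $L_q$ is a loss function. Every loss function $C$ is monotone, concave, positively homogeneous, superadditive and 1-Lipschitz for the $\ell_1$-norm, and satisfies $0\le C(w)\le|w|$.

**Lemma 1** ([2, Theorem 7]). $\mathsf{Risk}_q=\max_{|w|=1}L_q(w)$.

**Information.** The following notions are relative to a nonempty set $K\subseteq E$. Let $\delta^+(t)$ and $\delta^-(t)$ be the maximum and minimum of $\delta_e(t)$ over $e\in K$. Transitions with $\delta^+(t)=0$ are ignored. For a given pair $(s,a)$, sums over $t$ range over its transitions $t=(s,a,s')$. Put
$$H(s,a)=\sum_t\frac{(\delta^+(t)-\delta^-(t))^2}{\delta^+(t)},\qquad \Gamma(w)=\prod_{e\in K}w_e^{1/|K|}.$$
A pair is *neutral* if $H(s,a)=0$. Otherwise it is *informative*, and then $H(s,a)\ge\gamma^2$. The function $\Gamma$ is homogeneous and multiplicative, and $\min_{e\in K}w_e\le\Gamma(w)\le|w|$. The next lemma is a Hellinger-type estimate.

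**Lemma 2.** *For every pair, $\sum_t\Gamma(\delta(t))\le1-H(s,a)/(4k)$.*

*Proof.* Among the numbers $\delta_e(t)$, $e\in K$, replace a largest and a smallest one by their geometric mean. The overall geometric mean is unchanged. The arithmetic mean decreases by
$$\frac{\big(\sqrt{\delta^+(t)}-\sqrt{\delta^-(t)}\big)^2}{|K|}\ \ge\ \frac{(\delta^+(t)-\delta^-(t))^2}{4k\,\delta^+(t)}.$$
Apply the inequality of arithmetic and geometric means to the new numbers, and sum over $t$. ∎

**Decision problems.** The *limit-sure problem* asks whether $\mathsf{Risk}_q=0$. The *gap problem* has further inputs $\alpha,\varepsilon\in(0,1)$. The answer must be Yes if some strategy wins with probability at least $\alpha$ in all environments. It must be No if every strategy wins with probability less than $\alpha-\varepsilon$ in some environment. For upper bounds we may assume that $1/\varepsilon$ is an integer.

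## 3 Limit-Sure Winning

Our approximation will have a relative error and an exponentially small additive error. To remove the latter, we show that a positive risk is at least inverse exponential.

**Lemma 3.** *For $K\subseteq E$, let $\ell_K(q)=L_q(\mathbf 1_K)$. Then $\ell_K(q)=0$ or $\ell_K(q)\ge\nu^{n|K|}$. In particular, $\mathsf{Risk}_q=0$ or $\mathsf{Risk}_q\ge\nu^{nk}/k$.*

*Proof.* The second claim follows from the first, as $\ell_E(q)/k\le\mathsf{Risk}_q\le\ell_E(q)$. We prove the first by induction on $|K|$. The empty set is trivial. Let $K\ne\emptyset$ and $c=\nu^{n(|K|-1)}$. The *total loss* of a strategy over a set of environments is the sum of its probabilities of losing in them.

Let $K_t=\{e\in K:\delta_e(t)>0\}$. Call $(s,a)$ *safe* if

* $\ell_J(s)=0$ for all $J\subsetneq K$, and
* $\ell_{K_t}(s')=0$ for all $t=(s,a,s')$ with $K_t\ne K$.

By induction, a strategy that begins with an unsafe pair has total loss at least $\nu c$ over $K$.

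Define an MDP $M^-$ on $Q$ together with a winning sink and a losing sink. An unsafe pair leads to the losing sink. A safe pair takes each transition $t$ with probability $\delta^-(t)$, and leads to the winning sink with the remaining probability. Let $\pi$ be pure memoryless and optimal in $M^-$, and let $x$ be its probability of losing from $q$.

*Case $x>0$.* Under $\pi$, a simple path leads to a losing bottom strongly connected component, so $x\ge\nu^{n-1}$. Take any strategy $\sigma$. In $M^-$, let $x_1$ be its probability of reaching the losing sink, and $x_2$ its probability of losing while staying in $Q$. Then $x_1+x_2\ge x$.

Since $\delta^-\le\delta_e$, every measurable set of runs in $Q$ that use only safe pairs is at least as likely in $M[e]$ as in $M^-$, for all $e\in K$. The same holds for such histories. Splitting according to the first unsafe pair, if there is one, the total loss of $\sigma$ over $K$ is at least $\nu c\,x_1+x_2\ge\nu^nc$.

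*Case $x=0$.* Fix $\xi>0$ and an integer $m$, and play $\pi$ in $M$. As long as all transitions taken have $K_t=K$, the history has positive probability in $M^-$, so $\pi$ selects a safe pair. Switch strategy at the first of the following events.

1. A transition with $K_t\ne K$ occurs. Switch to a strategy with total loss at most $\xi$ over $K_t$.
2. The history $\rho$ contains $m$ informative pairs, and event 1 has not occurred. Choose $e\in K$ minimizing $\delta_e(\rho)$, and switch to a strategy with total loss at most $\xi$ over $K\setminus\{e\}$.

Safety ensures that these strategies exist. They contribute at most $k\xi$ to the total loss. The environments abandoned in event 2 contribute at most $\sum_\rho\Gamma(\delta(\rho))\le(1-\gamma^2/(4k))^m$, by Lemma 2.

A run without a switch has a prefix of positive probability in $M^-$ after which it uses only safe neutral pairs. On these pairs $M[e]$ and $M^-$ agree. As $x=0$, the losing runs of this kind have probability zero. Letting $\xi\to0$ and $m\to\infty$ gives $\ell_K(q)=0$. ∎

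## 4 Playing in Epochs

Throughout this section we fix a nonempty set $K\subseteq E$ and index all vectors by $K$. The goal is to approximate $L$, given its values for smaller sets of environments, by a recursion of polynomial depth. We fix $\varepsilon\in(0,1]$ and an integer $\mu\ge1$, to be chosen later, and set
$$\lambda=\frac{\varepsilon}{6k},\qquad\eta=\frac{\varepsilon}{90n},\qquad r=\frac{\eta\lambda}{2k},\qquad\theta=\frac1{2\mu},\qquad\beta=\frac{\theta^2}{8k}.$$

### 4.1 A Clock for Learning

A state is *settled* if it belongs to an even end-component made of neutral pairs. In that case $L_s=0$. We add two sinks $\top,\bot$, with $L_\top=0$ and $L_\bot(w)=|w|$. We also add an action $\mathsf{stop}$, which leads to $\top$ from settled states and to $\bot$ from the other states of $Q$. This action does not allow a smaller loss than $L$. A pair is *active* if it is informative or its action is $\mathsf{stop}$. The word "neutral" still refers only to pairs of $M$.

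A transition $t=(s,a,s')$ is *loud* if $\delta^-(t)<(1-\theta)\delta^+(t)$, and *quiet* otherwise. The definition of $H$ gives
$$\sum_{t\text{ loud}}\delta^+(t)\le\frac{H(s,a)}{\theta^2},\qquad\sum_{t\text{ loud}}\big(\delta^+(t)-\delta^-(t)\big)\le\frac{H(s,a)}{\theta}.\tag{1}$$

After each transition $t$, a clock *rings* according to a fresh coin, with probability
$$\tau(t)=\begin{cases}1&\text{if $t$ is loud or }a=\mathsf{stop},\\ \min(1,H(s,a)/\theta^2)&\text{otherwise.}\end{cases}$$
An *epoch* lasts until the next ring. Neutral pairs never ring. Active pairs ring with probability at least $\gamma^2$ in every environment of $K$. Hence, after any history, the expected number of active pairs in the rest of the epoch is at most $\gamma^{-2}$.

A strategy is *proper* if the first epoch ends almost surely, from every state of $Q$ and in every environment of $K$. Let $\Pi$ be the set of proper pure memoryless strategies. A pure memoryless strategy is proper exactly when, from every state, it can reach an active pair through neutral pairs. This condition does not depend on the environment. The strategy that always stops is in $\Pi$.

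**The epoch operator.** A history is *silent* if all its transitions have $\tau(t)<1$. For a silent $\rho$, let $c_\sigma(\rho a)$ be the product of the action probabilities of $\sigma$ along $\rho a$ and of the numbers $1-\tau(t)$ along $\rho$.

A *family* $u$ assigns to each $s\in Q\cup\{\top,\bot\}$ a continuous, positively homogeneous function $u_s$ on $\mathbb R_{\ge0}^K$. For proper $\sigma$ and $q\in Q$, put
$$T_\sigma u(q,w)=\sum_{\rho,a,s'}c_\sigma(\rho a)\,\tau(t)\,u_{s'}\big(w\,\delta(\rho)\,\delta(t)\big),$$
where $\rho$ ranges over the silent histories from $q$, and $t=(\mathsf{last}(\rho),a,s')$.

If $w$ is a prior, draw the environment according to $w$. Let $q_i$ be the state and $b_i$ the posterior distribution of the environment at the end of the $i$-th epoch, with $(q_0,b_0)=(q,w)$. Both stay constant once a sink is reached. The clock depends only on the observed transitions, so the posterior after a history $\rho$ is proportional to $w\delta(\rho)$. Therefore
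$$T_\sigma u(q,w)=\mathbb E[u_{q_1}(b_1)].$$
Let $\mathcal F_i$ be generated by the history and the rings up to the end of epoch $i$. Then $(b_i)$ is a martingale for $(\mathcal F_i)$.

The operator $T_\sigma$ is linear and monotone, and fixes the function $|w|$. It maps families of loss functions to loss functions, because a linear form can be chosen separately in each summand. Also $L\le T_\sigma L$, since one may play $\sigma$ for an epoch and then continue almost optimally.

The next two lemmas say that an epoch yields a definite amount of information, but rarely much before its last step.

**Lemma 4.** *Regard $\Gamma$ as the family equal to $\Gamma$ on $Q$ and to $0$ on the sinks. For every proper $\sigma$, we have $T_\sigma\Gamma(q,w)\le\Gamma(w)/(1+\beta)$.*

*Proof.* For a pair of $M$, inequality (1) and Lemma 2 give $\sum_t\tau(t)\Gamma(\delta(t))\le2H/\theta^2$. Hence
$$\sum_t\Gamma(\delta(t))\big[(1-\tau(t))+(1+\beta)\tau(t)\big]\le1-\frac H{4k}+\frac{2\beta H}{\theta^2}=1.$$
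Use the two summands as weights for taking $t$ without and with a ring. The completed epochs that end in $Q$ form a prefix-free set, so their total weight is at most 1. Multiplying by $\Gamma(w)$ gives the claim. ∎

A silent history $\rho$ is *calm* if $\delta_f(\rho)\le\exp(r)\,\delta_{f'}(\rho)$ for all $f,f'\in K$. Put
$$\kappa=\begin{cases}0&\text{if }\theta\le\gamma,\\ k^2\gamma^{-2}\exp(-(\mu-1)r)&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For all $\sigma$, $q$ and $e\in K$, we have $\sum c_\sigma(\rho a)\delta_e(\rho)\le\kappa$. Here the sum is over the silent histories $\rho$ from $q$ that are not calm, and the actions $a$ such that $(\mathsf{last}(\rho),a)$ is active.*

*Proof.* If $\theta\le\gamma$, informative pairs always ring, so all silent histories are calm.

Otherwise, fix $f,f'\in K$ and a pair of $M$. For quiet $t$, let $y_t=\delta_f(t)/\delta_{f'}(t)-1$. Then $y_t\le2\theta=1/\mu$, so
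$$(1+y_t)^\mu\le\exp(\mu y_t)\le1+\mu y_t+\mu^2y_t^2.$$
The differences $\delta_f(t)-\delta_{f'}(t)$ sum to zero over all $t$, so (1) gives $\sum_{t\text{ quiet}}\delta_{f'}(t)y_t\le H/\theta$. Quiet transitions have $\delta_{f'}(t)\ge\delta^+(t)/2$, so $\sum_{t\text{ quiet}}\delta_{f'}(t)y_t^2\le2H$. As $\mu/\theta+2\mu^2=1/\theta^2$, we obtain
$$\sum_{t\text{ quiet}}(1-\tau(t))\,\delta_{f'}(t)(1+y_t)^\mu\le\big(1-\min(1,H/\theta^2)\big)\big(1+H/\theta^2\big)\le1 .$$
Take these summands as transition weights. The weight of a silent history $\rho$ is then $(\delta_f(\rho)/\delta_{f'}(\rho))^{\mu-1}$ times the probability, in $M[f]$, that $\rho$ occurs without a ring.

Consider the prefix-free set of minimal silent histories that are not calm. Assign each of them to environments $(f,f')$ that maximize and minimize its likelihood. Its probability of occurring without a ring in $M[e]$ is at most that in $M[f]$, hence at most $\exp(-(\mu-1)r)$ times its weight for $(f,f')$. So the first epoch passes through such a history with probability at most $k^2\exp(-(\mu-1)r)$. Afterwards it plays at most $\gamma^{-2}$ active pairs in expectation. ∎

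### 4.2 Memoryless Strategies in One Epoch

We first record a standard policy-improvement argument.

**Lemma 6.** *Fix $e_0\in K$. Give each pair a real cost, equal to zero on neutral pairs. Some $\pi\in\Pi$ minimizes the expected total cost of an epoch in $M[e_0]$ among all proper strategies.*

*Proof.* The expectations converge absolutely, by the bound on active pairs. Let $J^\pi(s)$ be the expected cost from $s$. Choose $\pi\in\Pi$ minimizing $\sum_sJ^\pi(s)$, and write $J=J^\pi$, with $J=0$ on the sinks. We claim that every pair satisfies
$$J(s)\le\mathrm{cost}(s,a)+\sum_t\delta_{e_0}(t)(1-\tau(t))J(s').$$
Suppose that $(s,a)$ violates this, and let $\pi'$ be $\pi$ with $a$ played at $s$. All other pairs of $\pi'$ satisfy the relation with equality.

If $\pi'$ is proper, iterating gives $J^{\pi'}\le J$, strictly at $s$, which contradicts the choice of $\pi$. Otherwise $\pi'$ has a recurrent class of neutral pairs. This class contains $s$, because $\pi$ is proper. Averaging over its stationary distribution gives $0>0$.

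This proves the claim. Iterating it along a proper strategy proves the lemma. ∎

**Smoothing.** Let $Z=(Z_e)_{e\in K}$ have independent coordinates with density $\exp(-|z|/\lambda)/(2\lambda)$. For a continuous homogeneous function $\psi$, define
$$\langle\psi\rangle(w)=\mathbb E_Z\big[\psi(w\exp Z)\big].$$
Smoothing is linear and monotone, and preserves continuity, homogeneity and concavity. It commutes with multiplying the argument by a fixed vector, and therefore with $T_\sigma$.

We have $\mathbb E|Z_e|=\lambda$ and $\mathbb E\exp Z_e=1/(1-\lambda^2)$. For a loss function $C$, it follows that
$$(1-k\lambda)\,C\le\langle C\rangle\le C/(1-\lambda^2).\tag{2}$$
The lower bound uses $C(w\exp Z)\ge(1-\|Z\|_1)C(w)$, and the upper bound is Jensen's inequality.

A shift by $x$ with $\|x\|_\infty\le r$ changes the density of $Z$ by a relative amount of at most $\exp(kr/\lambda)-1\le\eta$. Hence
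$$\big|\langle\psi\rangle(w\exp x)-\langle\psi\rangle(w)\big|\le\eta\,\langle|\psi|\rangle(w).\tag{3}$$

The next lemma transfers an inequality from memoryless strategies to all proper strategies. Apart from the term $10\kappa$, its error is proportional to the changes that occur in the epoch under the strategy considered.

**Lemma 7.** *Let $q\in Q$, and let $u$ be a family with $0\le u_s(v)\le|v|$ for all $s,v$. Assume that $u_q=C-C'$ for loss functions $C,C'$, and that $u_q\le T_\pi u(q,\cdot)$ for all $\pi\in\Pi$. Then, for every prior $w$ and under every proper strategy $\sigma$ from $q$,*
$$\langle u_q\rangle(w)\le\mathbb E\big[\langle u_{q_1}\rangle(b_1)\big]+3\eta\,\mathbb E\Big[\langle|u_{q_1}-u_q|\rangle(b_1)+\langle C+C'\rangle(w)-\langle C+C'\rangle(b_1)\Big]+10\kappa .$$

*Proof.* For each pair, define
$$h_{s,a}(v)=\sum_t\Big[\tau(t)\,u_{s'}(v\delta(t))+(1-\tau(t))\,u_q(v\delta(t))\Big]-u_q(v),\qquad g_{s,a}=\langle|h_{s,a}|\rangle.$$
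Both functions vanish on neutral pairs, by homogeneity. Moreover $|h_{s,a}(v)|\le|v|$, so $|\langle h_{s,a}\rangle(v)|\le g_{s,a}(v)\le2|v|$.

For a collection of functions indexed by pairs, such as $h$, write
$$S_\sigma h=\sum_{\rho,a}c_\sigma(\rho a)\,h_{\mathsf{last}(\rho),a}(w\delta(\rho)),$$
where $\rho$ ranges over the silent histories from $q$. The sums below converge absolutely, by the bound on active pairs. In $S_\sigma\langle h\rangle$ the terms involving $u_q$ telescope, and the remainder after $m$ steps tends to zero because $\sigma$ is proper. Thus
$$S_\sigma\langle h\rangle=T_\sigma\langle u\rangle(q,w)-\langle u_q\rangle(w).\tag{4}$$
Smoothing the hypothesis therefore gives $S_\pi\langle h\rangle\ge0$ for all $\pi\in\Pi$.

*Freezing the posterior.* Fix $e_0\in K$ and let $\psi=\langle h\rangle+\eta g$. Give the pair $(s,a)$ the cost $\psi_{s,a}(w)$, and let $F_\sigma$ be the expected cost of an epoch from $q$ in $M[e_0]$. For a silent history $\rho$, put $v=w\delta(\rho)$ and $v_0=\delta_{e_0}(\rho)\,w$. Omitting the index $(\mathsf{last}(\rho),a)$, we have
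$$F_\sigma=\sum_{\rho,a}c_\sigma(\rho a)\,\psi(v_0).$$

If $\rho$ is calm, then $v=v_0\exp x$ with $\|x\|_\infty\le r$. Apply (3) to $h$ in both directions, and to $|h|$, which gives $g(v_0)\le2g(v)$. We obtain
$$\langle h\rangle(v)\le\psi(v_0)\le\langle h\rangle(v)+3\eta\,g(v).$$
If $\rho$ is not calm, these inequalities can fail only on active pairs. The first fails by at most $2|v|+2|v_0|$, and the second by at most $2|v|+4|v_0|$. By Lemma 5, the total defects are at most $4\kappa$ and $6\kappa$, under any strategy. With $\pi$ given by Lemma 6, we get
$$0\le S_\pi\langle h\rangle\le F_\pi+4\kappa\le F_\sigma+4\kappa\le S_\sigma\langle h\rangle+3\eta\,S_\sigma g+10\kappa.\tag{5}$$

*Bounding $S_\sigma g$.* Let $I^C_{s,a}(v)=C(v)-\sum_tC(v\delta(t))$, which is nonnegative by superadditivity. Then
$$|h_{s,a}(v)|\le\sum_t\tau(t)\,|u_{s'}-u_q|(v\delta(t))+I^C_{s,a}(v)+I^{C'}_{s,a}(v).$$
Smooth this inequality and apply $S_\sigma$. The first term becomes $\mathbb E[\langle|u_{q_1}-u_q|\rangle(b_1)]$. Identity (4) for the constant family $C$ reads $S_\sigma\langle I^C\rangle=\langle C\rangle(w)-\mathbb E[\langle C\rangle(b_1)]$, and likewise for $C'$. Substituting these and (4) into (5) completes the proof. ∎

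### 4.3 Summing over Epochs

We compare with a strategy that stops after a bounded time. Such a strategy is proper, and so are all its continuations.

**Lemma 8.** *For every $q\in Q$, prior $w$, integer $N\ge1$ and $\xi>0$, there is a strategy that plays $\mathsf{stop}$ after a fixed number of steps and satisfies $\mathbb E[L_{q_N}(b_N)]\le L_q(w)+\xi$.*

*Proof.* Take a strategy $\sigma_0$ of $M$ that loses with probability at most $L_q(w)+\xi/2$ under the prior $w$. Let $\mathbb P$ be the resulting measure, including the clock. Let $R\le\infty$ be the time of the $N$-th ring, and $s_m$ the state at time $m$.

Follow $\sigma_0$ for $m$ steps and then stop. If $R\le m$, then $L_{q_N}(b_N)$ is at most the conditional probability that $\sigma_0$ loses. If $R>m$, then $q_N$ is a sink. Hence
$$\mathbb E[L_{q_N}(b_N)]\le\mathbb P(\neg\varphi)+\mathbb P(\varphi,\ R>m,\ s_m\text{ not settled}).$$
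Almost every run with $R=\infty$ uses finitely many informative pairs, and so ends in an end-component of neutral pairs. If the run wins, this end-component is even. The last term therefore tends to zero as $m\to\infty$. ∎

For $q\in Q$, define the cost of giving up one environment:
$$G_q(w)=\min_{e\in K}\big(w_e+L_q(w^{-e})\big).$$
Since $L_q(w^{-e})\le L_q(w)\le w_e+L_q(w^{-e})$, we have
$$L\le G\le L+\Gamma.\tag{6}$$
Now let
$$U^0_q=G_q,\qquad U^{j+1}_q(w)=\min\Big(G_q(w),\ \min_{\pi\in\Pi}T_\pi U^j(q,w)\Big).\tag{7}$$
On the sinks, $G$ and all $U^j$ are equal to $L$.

**Lemma 9.** *For all $N\ge1$, $q\in Q$ and $w$,*
$$L_q(w)\le U^N_q(w)\le(1+\varepsilon)L_q(w)+\big(3(1+\beta)^{-N}+20N\kappa\big)|w|.$$

*Proof.* The lower bound follows from $L\le G$ and $L\le T_\pi L$.

The $U^j$ are families of loss functions and decrease with $j$. Their limit $U$ is a family of loss functions. By dominated convergence and finiteness of $\Pi$, it is a fixed point of (7). We have $U^0\le U+\Gamma$ by (6), so Lemma 4 and induction give
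$$U^N\le U+(1+\beta)^{-N}\Gamma.\tag{8}$$
It remains to bound $U_q(w)$ for a prior $w$. Fix $\xi>0$ and play the strategy of Lemma 8. All sums over $i$ below range over $0\le i<N$.

*Notation.* Let $X_i=\langle U_{q_i}\rangle(b_i)$. For a loss function $C$, put
$$d_i(C)=\langle C\rangle(b_i)-\mathbb E[\langle C\rangle(b_{i+1})\mid\mathcal F_i],$$
which is nonnegative by concavity. Writing $x_+$ and $x_-$ for positive and negative parts, define
$$D_\pm=\sum_i\mathbb E\big[\langle(U_{q_{i+1}}-U_{q_i})_\pm\rangle(b_{i+1})\big],\qquad B=\sum_i\mathbb E[d_i(U_{q_i})],\qquad V=D_++D_-+B.$$
Define also
$$\mathrm{err}_i=3\eta\Big(\mathbb E\big[\langle|U_{q_{i+1}}-U_{q_i}|\rangle(b_{i+1})\mid\mathcal F_i\big]+d_i(U_{q_i})\Big)+10\kappa,$$
$$Y=\mathbb E[X_N]+\sum_i\mathbb E[\mathrm{err}_i]=\mathbb E[X_N]+3\eta V+10N\kappa.$$
These quantities are finite and nonnegative. We show that $V\le5nY$, by an argument in the spirit of Doob's upcrossing inequality.

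*Step 1: $X$ is almost a submartingale.* Apply Lemma 7 conditionally on $\mathcal F_i$, with $u=U$, $C=U_{q_i}$ and $C'=0$. It gives $X_i\le\mathbb E[X_{i+1}\mid\mathcal F_i]+\mathrm{err}_i$. This also holds trivially if $q_i$ is a sink. By optional stopping,
$$\mathbb E[X_j]\le Y\quad\text{for every stopping time }j\le N.\tag{9}$$

*Step 2: auxiliary concave functions.* For $p\in Q$, let $C_{s,p}=\min(U_s,U_p)$, which is a loss function, and let $B_p=\sum_i\mathbb E[d_i(C_{q_i,p})]$. We claim that $B_p\le nY$.

Indices at which $q_i$ is a sink contribute nothing. For $s\in Q$, let $j$ be the first index $i<N$ with $q_i=s$, or $N$ if there is none. The indices with $q_i=s$ contribute at most
$$\mathbb E\Big[\sum_{j\le i<N}d_i(C_{s,p})\Big]\le\mathbb E\big[\mathbf 1_{j<N}\,\langle C_{s,p}\rangle(b_j)\big]\le\mathbb E[X_j]\le Y.$$
Summing over $s$ proves the claim.

*Step 3: upward variation.* For $p\in Q$, consider the family
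$$u^p_s=(U_s-U_p)_+=U_s-C_{s,p}.$$
Let $\pi\in\Pi$, and start it from a state $s\in Q$ and a prior $v$. Then $\mathbb E[U_{q_1}(b_1)]\ge U_s(v)$ by the fixed-point equation, and $\mathbb E[U_p(b_1)]\le U_p(v)$ by concavity. Hence $T_\pi u^p(s,v)\ge u^p_s(v)$, and Lemma 7 applies to $u^p$ at every state of $Q$.

Return to the strategy of Lemma 8 and put $X^p_i=\langle u^p_{q_i}\rangle(b_i)$. Since $|u^p_{s'}-u^p_s|\le|U_{s'}-U_s|$, we obtain
$$\mathbb E[X^p_{i+1}-X^p_i\mid\mathcal F_i]\ge-\mathrm{err}_i-3\eta\,d_i(C_{q_i,p}).$$
We use this when $q_i\ne p$. When $q_i=p$, we have $X_i^p=0$, and $X^p_{i+1}$ is exactly the $i$-th summand of $D_+$.

Let $D_+^p$ be the part of $D_+$ that comes from indices with $q_i=p$. Summing over $i$ and using $0\le X^p_i\le X_i$ gives
$$D^p_+\le\mathbb E[X_N]+\sum_i\mathbb E[\mathrm{err}_i]+3\eta B_p\le(1+3\eta n)Y\le2Y.$$
Therefore $D_+\le2nY$.

*Step 4: total variation.* Split each increment of $X$ as
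$$X_{i+1}-X_i=\langle U_{q_{i+1}}-U_{q_i}\rangle(b_{i+1})+\langle U_{q_i}\rangle(b_{i+1})-\langle U_{q_i}\rangle(b_i).$$
Summing gives $\mathbb E[X_N]-X_0=D_+-D_--B$. With (9), it follows that
$$V=2D_++X_0-\mathbb E[X_N]\le5nY.$$

*Conclusion.* The definition of $Y$ now yields $(1-15n\eta)Y\le\mathbb E[X_N]+10N\kappa$. By (2) and (9), we have $(1-k\lambda)U_q(w)\le X_0\le Y$. By (2), the bound $U\le L+\Gamma$, and Lemmas 4 and 8,
$$(1-\lambda^2)\,\mathbb E[X_N]\le L_q(w)+\xi+(1+\beta)^{-N}.$$
Each of $15n\eta$, $k\lambda$ and $\lambda^2$ is at most $\varepsilon/6$, and $(1-\varepsilon/6)^{-3}\le1+\varepsilon$. Letting $\xi\to0$, we get
$$U_q(w)\le(1+\varepsilon)\big(L_q(w)+(1+\beta)^{-N}+10N\kappa\big).$$
Together with (8) and homogeneity, this proves the lemma. ∎

**Choice of parameters.** Given $\zeta=2^{-d}$ with $d\ge1$ an integer, let $N=32k\mu^2(d+3)$. Since $1/\beta=32k\mu^2$, we have $3(1+\beta)^{-N}\le\zeta/2$. The inequality $20N\kappa\le\zeta/2$ holds for both of the following choices:
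$$\mu=\lceil1/\gamma\rceil,\qquad\qquad\mu=\Big\lceil\frac{c_0}{r}\Big(d+\Big\lceil\log_2\frac{2k}{\gamma r}\Big\rceil\Big)\Big\rceil ,$$
where $c_0$ is a large enough absolute constant. For the first, $\kappa=0$. For the second, $(\mu-1)r\ge\ln\big(1280\,k^3\mu^2(d+3)\gamma^{-2}2^d\big)$.

We take the smaller of the two. Then $\mu$ and $N$ do not depend on $K$, they are polynomial in $|M|$, $d$ and $\min(1/\varepsilon,1/\gamma)$, and
$$L_q(w)\le U_q^N(w)\le(1+\varepsilon)L_q(w)+\zeta|w|.\tag{10}$$

## 5 The Gap Problem

### 5.1 Approximation Algorithm

The function $G$ refers to exact losses for smaller sets of environments. The algorithm replaces them by their own approximations. Let $W^\emptyset=0$. For nonempty $K$, with $\Pi$ and $T_\pi$ defined relative to $K$, let
$$
\begin{aligned}
W^{K,0}_q(w)&=\min_{e\in K}\big(w_e+W_q^{K\setminus\{e\}}(w^{-e})\big),\\
W^{K,j+1}_q(w)&=\min\Big(W^{K,0}_q(w),\ \min_{\pi\in\Pi}T_\pi W^{K,j}(q,w)\Big),\\
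W^K&=W^{K,N}.
\end{aligned}\tag{11}
$$
On the sinks, these families are equal to $L$.

**Lemma 10.** *With the parameters of (10), every $w$ supported in $K$ satisfies*
$$L_q(w)\le W_q^K(w)\le(1+\varepsilon)^{|K|}\big(L_q(w)+|K|\,\zeta\,|w|\big).$$

*Proof.* We use induction on $|K|$, the empty set being trivial. Let $c=(1+\varepsilon)^{|K|-1}$ and $z=(|K|-1)\zeta$. The induction hypothesis gives $G\le W^{K,0}\le c\,(G+z|w|)$. Each $T_\pi$ is linear and monotone and fixes $|w|$. Hence $U^j\le W^{K,j}\le c\,(U^j+z|w|)$ for all $j$. Take $j=N$ and apply (10). ∎

An epoch may be exponentially long. Under a memoryless strategy, however, it is a Markov chain, and it can be evaluated by repeated squaring.

**Lemma 11.** *Given $M$, $\mu$, $N$, $q$, $d$ and a rational $w$ with $|w|\le1$, one can compute $W^E_q(w)$ within $2^{-d}$ in space polynomial in $|M|$, $\log\mu$, $N$, $d$ and the size of $w$.*

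*Proof.* *Cutting long epochs.* Under $\pi\in\Pi$, from every state and in every environment of $K$, the epoch ends within $n$ steps with probability at least $\nu^n\gamma^2$. So, for a polynomially bounded integer $\ell$, it lasts more than $2^\ell$ steps with probability at most $\xi=2^{-d-1}/(kN)$.

Delete these epochs from the sums defining $T_\pi$. All functions in (11) remain homogeneous and between $0$ and $|w|$. Each use of $T_\pi$ adds at most $\xi|w|$ to the error, and at most $kN$ uses are nested. The total error is at most $2^{-d-1}$.

*Grouping epochs.* Let the vector $\mathbf m$ count how often each transition occurs in an epoch. It has polynomially many bits. Epochs with the same $\mathbf m$ have the same likelihood vector. By homogeneity, the truncated operator is therefore
$$\sum_{s',\mathbf m}u_{s'}\big(w\,P(s',\mathbf m)\big).$$
Here $P_e(s',\mathbf m)$ is the probability in $M[e]$, under $\pi$ from $q$, that the epoch ends within $2^\ell$ steps, in state $s'$ and with counts $\mathbf m$.

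Consider the Markov chain that records the state, the counts capped at $2^\ell$, and whether the clock has rung, and that freezes after the ring. Its states have polynomial-size names, and its transition probabilities are rationals computable in polynomial time. The number $P_e(s',\mathbf m)$ is an entry of its $2^\ell$-th power, which is obtained by $\ell$ squarings.

*Evaluation.* Unfold (11), the squarings, and the products that form the weight vectors. The result is an expression of polynomial depth $D$. It is built from rational constants, binary products, and sums and minima with at most $2^p$ arguments, where $p$ is polynomial. All subexpressions have values in $[0,1]$. The arguments of each operation can be enumerated in polynomial space. In particular, settled states and membership in $\Pi$ are determined by graph algorithms.

Evaluate the expression depth first, rounding down to $b$ fractional bits. Each level stores a counter and an accumulator, and multiplies the error bound by at most $2^{p+2}$. Thus $b=(p+2)D+d+1$ suffices, and the space used is polynomial. ∎

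**Theorem 12.** *Given an MEMDP $M$ with a parity objective, a state $q$ and $\varepsilon\in(0,1]$, one can compute a rational $R$ with*
$$\mathsf{Risk}_q\le R\le(1+\varepsilon)\,\mathsf{Risk}_q$$
*in space polynomial in $|M|$, $\log(1/\varepsilon)$ and $\min(1/\varepsilon,1/\gamma)$. The same holds for $L_q(w)$ when a rational prior $w$ is part of the input.*

*Proof.* Let $\Delta=\nu^{nk}/k$. Take the least $d$ such that $\zeta=2^{-d}$ satisfies $5k\zeta\le\varepsilon\Delta/2$. Then $d$ is polynomial in $|M|$ and $\log(1/\varepsilon)$. Apply Lemma 10 with $\varepsilon/(4k)$ in place of $\varepsilon$. For $|w|\le1$, it gives
$$L_q(w)\le W^E_q(w)\le(1+\varepsilon/2)L_q(w)+2k\zeta.$$

Enumerate the vectors $w$ with $|w|\le1$ whose coordinates are multiples of $\zeta$. For each of them, compute $W^E_q(w)$ within $\zeta$ by Lemma 11. Let $R'$ be the largest result plus $(k+1)\zeta$.

Rounding down a maximizer in Lemma 1 changes $L_q$ by at most $k\zeta$. Hence
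$$\mathsf{Risk}_q\le R'\le(1+\varepsilon/2)\,\mathsf{Risk}_q+5k\zeta\le(1+\varepsilon/2)\,\mathsf{Risk}_q+\varepsilon\Delta/2.$$
If the risk is zero, then $R'<\Delta$. Otherwise Lemma 3 gives $\Delta\le\mathsf{Risk}_q\le R'\le(1+\varepsilon)\mathsf{Risk}_q$. We output $0$ if $R'<\Delta$, and $R'$ otherwise.

For a given prior $w$, omit the enumeration and take $\Delta=\nu^{nk}\min\{w_e:w_e>0\}$. By Lemma 3 applied to the support of $w$, the loss $L_q(w)$ is zero or at least $\Delta$. ∎

Taking $\varepsilon=1$ recovers the PSPACE bound of [3] for the limit-sure problem. The number $1/\gamma$ is polynomial for unary probabilities and at most exponential in general, which recovers the two bounds of [2].

### 5.2 Small Values

Theorem 12 is most accurate when the value is close to 1. For values close to 0, we first apply Doob's $h$-transform separately in each environment.

**Theorem 13.** *Given an MEMDP $M$ with a parity objective, a state $q$ and $\varepsilon\in(0,1]$, one can compute a rational $x$ with*
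$$|x-\mathsf{Val}_q|\le\varepsilon\cdot\min(\mathsf{Val}_q,\,1-\mathsf{Val}_q)$$
*in space polynomial in $|M|$ and $1/\varepsilon$.*

*Proof.* We first obtain an error of at most $\varepsilon\,\mathsf{Val}_q$. Compute the value $v_e(s)$ of each state $s$ in each MDP $M[e]$. If some $v_e(q)$ is zero, then $\mathsf{Val}_q=0$. Otherwise define an MEMDP $M'$ of polynomial size by
$$\delta'_e(s,a,s')=\delta_e(s,a,s')\,v_e(s')/v_e(s),$$
read as $0$ if $v_e(s)=0$. These numbers sum to at most 1 for each pair. The missing probability goes to a new losing sink.

Fix $\sigma$ and $e$. Along a run $s_0a_0s_1\cdots$ of $M[e]$, the sequence $v_e(s_i)$ is a bounded supermartingale. Let $v_\infty$ be its limit. For a history $\rho$ of $M$ with at most $i$ steps, the probability in $M'[e]$ of extending $\rho$ and avoiding the new sink for $i$ steps is $\mathbb E[\mathbf 1_\rho\,v_e(s_i)]/v_e(q)$, where the expectation is in $M[e]$.

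Letting $i\to\infty$, we see that on runs avoiding the sink, the measure of $M'[e]$ has density $v_\infty/v_e(q)$ with respect to that of $M[e]$. Almost every winning run ends in an even end-component, so it has $v_\infty=1$. Therefore
$$\mathbb P^\sigma_q(M[e],\varphi)=v_e(q)\,\mathbb P^\sigma_q(M'[e],\varphi).$$

For a prior $w$, put $w'_e=w_ev_e(q)$. Writing $L'$ for the loss in $M'$, we get
$$1-L_q(w)=|w'|\,\big(1-L'_q(w'/|w'|)\big).$$
The last factor is at least $1/k$, since every $M'[e]$ has value 1 from $q$. Theorem 12, applied to $M'$ with precision $\varepsilon/(3k)$, thus computes $1-L_q(w)$ with relative error at most $\varepsilon/3$.

By Lemma 1, $\mathsf{Val}_q=\min_{|w|=1}(1-L_q(w))$, and this is at least $c=\min_ev_e(q)/k$. Take a grid of priors that comes within $\ell_1$-distance $\varepsilon c/3$ of every prior. Its points need polynomially many bits. The least computed result on this grid lies between $(1-\varepsilon/3)\mathsf{Val}_q$ and $(1+\varepsilon/3)^2\mathsf{Val}_q$, so its error is at most $\varepsilon\,\mathsf{Val}_q$.

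Finally, compute $R$ by Theorem 12. If $R\le1/2$, then $\mathsf{Risk}_q\le\mathsf{Val}_q$, and we output $1-R$. Otherwise $\mathsf{Risk}_q>1/4$, so $\mathsf{Val}_q\le3\min(\mathsf{Val}_q,\mathsf{Risk}_q)$, and we run the above procedure with $\varepsilon/3$. ∎

### 5.3 Lower Bound

Hardness of the limit-sure problem does not by itself give hardness for a constant gap, since a positive risk may be exponentially small. We use the theorem of Condon, Feigenbaum, Lund and Shor on debates against a random player, in its form for stochastic satisfiability.

A *stochastic formula* is a CNF formula whose variables are assigned in a given order. Each variable is set either by a fair coin or by a player who sees the earlier values.

**Theorem 14** ([5]). *For every language in PSPACE, there are a constant $c\in(0,1)$ and a polynomial-time map from words to stochastic formulas with the following properties. For a word in the language, the player can satisfy all clauses with probability 1. For any other word, the expected fraction of satisfied clauses is at most $1-c$ under every strategy.*

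The reduction below hides a clause from the controller, as in [12], and repeats the game to widen the gap.

**Theorem 15.** *The gap problem for MEMDPs with parity objectives and binary probabilities is PSPACE-complete when $\varepsilon$ is written in unary, and also for every fixed $\varepsilon\in(0,1)$. Hardness holds already for reachability objectives and probabilities in $\{0,\frac12,1\}$.*

*Proof.* For membership, compute $R$ by Theorem 12 with precision $\varepsilon/2$. Then $\mathsf{Val}_q-\varepsilon/2\le1-R\le\mathsf{Val}_q$. Answer Yes exactly when $1-R\ge\alpha-\varepsilon/2$.

For hardness, apply Theorem 14 to a PSPACE-complete language. Fix a rational $\alpha\in(\varepsilon,1)$ and a constant $m$ with $(1-c)^m<\alpha-\varepsilon$. The environments are the $m$-tuples $(C_1,\dots,C_m)$ of clauses, so there are polynomially many.

The MEMDP has $m$ successive rounds, each of which goes through the variables in order. At each variable, the controller or a fair coin moves to a state that records the chosen literal. In round $j$, if this literal belongs to $C_j$, the run moves to the next round, or to the target if $j=m$. Otherwise it moves to the next variable, or to a losing sink if none is left.

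For a word in the language, using the satisfying strategy in every round reaches the target with probability 1 in all environments.

For any other word, draw the environment uniformly and fix a strategy. Given the history up to the start of round $j$, the clause $C_j$ is still uniform. The choices made while round $j$ continues define a strategy for the formula that does not depend on $C_j$. The round is passed with the probability that this strategy satisfies $C_j$, which is at most $1-c$. So the target is reached with probability at most $(1-c)^m<\alpha-\varepsilon$ on average, and hence in some environment. ∎
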